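\documentclass[runningheads,12pt]{llncs}
\usepackage{amssymb,amsmath,enumerate}
\spnewtheorem{thm}{Theorem}{\bf }{\it }
\spnewtheorem{defn}[thm]{Definition}{\bf }{\rm }
\spnewtheorem{desc}[thm]{Description}{\bf }{\rm }
\spnewtheorem{prop}[thm]{Proposition}{\bf }{\it }
\spnewtheorem{cor}[thm]{Corollary}{\bf }{\it }
\spnewtheorem{rem}[thm]{Remark}{\bf }{\rm }
\spnewtheorem{clm}[thm]{Claim}{\bf }{\it }
\spnewtheorem{exmp}[thm]{Example}{\bf }{\rm }
\newcommand{\pf}{\noindent{\bf Proof.}\ }
\newcommand{\N}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\IFin}{\mathrm{InfFin}}
\newcommand{\IConf}{\mathrm{InfConf}}
\newcommand{\IEx}{\mathrm{InfEx}}
\newcommand{\IVac}{\mathrm{InfVac}}
\newcommand{\IBC}{\mathrm{InfBC}}
\newcommand{\All}{\mathrm{All}}

\begin{document}

\title{Negative Data and Positive Equivalence Relations}
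\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
\noindent
Belanger, Gao, Jain, Li and Stephan studied learning from text for
infinite one-one r.e.\ families of sets closed under a positive
equivalence relation with infinitely many classes. They found three
separations which hold for every such relation. This paper determines
which of them remain when learners receive an informant, that is, both
positive and negative data. Explanatory learning is still always
stronger than confident learning. The other two results, the separation
of behaviourally correct from vacillatory learning and the existence of
an unlearnable family, can fail. For every uniformly effectively
inseparable relation, a single recursive learner explanatorily
identifies \emph{all} closed r.e.\ sets from informant. This covers
provable equivalence in Peano Arithmetic and the word problem of a
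certain finitely presented group. The two results can also fail
separately, so the hierarchy of the five basic criteria has exactly four
possible shapes for informants. At the opposite extreme, there is a
relation over which a class of closed r.e.\ sets is explanatorily
learnable from informant iff, after removing $\N$, it is explanatorily
learnable from text.
\end{abstract}

\section{Introduction}

\noindent
In Gold's model of inductive inference \cite{Go67}, a machine reads more
and more information about an unknown language and has to settle on a
correct grammar. The information is either a \emph{text}, which lists the
members of the language, or an \emph{informant}, which says of every
number whether it is a member. An informant determines the language
completely. Nevertheless, no recursive learner identifies all
recursively enumerable (r.e.) sets from informant, and learners which
need only converge semantically are stronger than those which must
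converge syntactically \cite{Bar74,CL82,CS83,Go67}.

Often the objects to be classified are available only through names,
and equality of the named objects is merely r.e. Sentences modulo
provable equivalence and words modulo the relations of a group are
examples. Belanger, Gao, Jain, Li and Stephan \cite{BGJLS} developed
learning from text in this situation. They fix a positive (that is, r.e.)
equivalence relation $\eta$ with infinitely many classes and consider
\emph{$\eta$-families}: infinite classes of unions of $\eta$-classes which
have a uniformly r.e.\ one-one numbering. For every $\eta$ they obtain
$\eta$-families which, from text, are
\begin{enumerate}[(a)]
\item behaviourally correctly but not vacillatorily learnable;
\item explanatorily but not confidently learnable;
\item not behaviourally correctly learnable.
\end{enumerate}
They also construct a relation $\vartheta$ over which vacillatory and
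explanatory learning coincide and no family is confidently learnable.
For texts, therefore, the top of the learning hierarchy is the same for
all $\eta$, while lower levels may collapse.

For ordinary equality, (a), (b) and (c) also hold for informants. The
question of this paper is whether the three general theorems can be
extended in the same way. Write $\IFin_\eta$, $\IConf_\eta$, $\IEx_\eta$,
$\IVac_\eta$ and $\IBC_\eta$ for the collections of $\eta$-families which
are finitely, confidently, explanatorily, vacillatorily and behaviourally
correctly learnable from informant, and $\All_\eta$ for the collection of
all $\eta$-families. It will be shown that, for every $\eta$,
$$
\emptyset \neq \IFin_\eta \subset \IConf_\eta \subset \IEx_\eta
= \IVac_\eta \subseteq \IBC_\eta \subseteq \All_\eta,
$$
where $\subset$ is proper inclusion, and that all four possibilities for
the last two inclusions occur (Theorem~\ref{th:four}). So the informant
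version of (b) always holds, while those of (a) and (c) can fail,
together or separately. For informants it is the bottom of the hierarchy
which is fixed and the top which may collapse.

The strongest collapse needs no specially built relation. If the classes
of $\eta$ are uniformly effectively inseparable, then one learner
explanatorily identifies all $\eta$-closed r.e.\ sets from informant
(Theorem~\ref{th:uei}). In particular, one algorithm finds in the limit
an axiomatisation of every r.e.\ extension of Peano Arithmetic in the
language of arithmetic, when it is told which sentences are theorems.
Likewise, there is an infinite finitely presented group all of whose
r.e.\ subsets are identified by one learner. Two further examples mark
the extremes. Over a relation $\xi$, every family is explanatorily
learnable from informant and the two collapses known for $\vartheta$
occur as well (Theorem~\ref{th:xi}). Over a relation $\gamma$, negative
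data help explanatory learners only with the single language $\N$
(Theorem~\ref{th:gamma}).

The closest earlier work, apart from \cite{BGJLS}, is that of Harizanov
and Stephan \cite{HS07} on r.e.\ vector spaces. They constructed two
algebraically similar quotient spaces such that the r.e.\ subspaces of
one are explanatorily learnable from informant and those of the other
are not. The idea that an informant for an undecidable structure can
serve the learner as a halting oracle is taken from there. Their targets
are subspaces of a space built for the purpose. Here the targets are all
closed r.e.\ sets, and in Theorem~\ref{th:uei} the relation is given.
Relations whose only r.e.\ union of infinitely many classes is $\N$, such
as $\vartheta$, $\xi$ and $\gamma$, are the dark minimal relations of
Andrews and Sorbi \cite{AS19}. For the classical theory of informants,
see Aschenbach, K\"otzing and Seidel \cite{AKS18} and Mohrin \cite{Mo25}.

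\section{Preliminaries}

\noindent
Notation from recursion theory follows Soare \cite{Soa87}. Thus
$\varphi_e$ is the $e$-th partial recursive function, $W_e$ is its domain
and $K$ is the halting problem. An additional subscript $s$ denotes the
approximation after $s$ steps. The pairing function satisfies
$\langle e,k\rangle \geq k$. A set $X \subseteq \N$ is identified with its
characteristic sequence, and $X[t]$ is the binary string
$X(0)\ldots X(t-1)$. The same notation is used for prefixes of strings.
A set \emph{separates} two numbers if it contains exactly one of them.

All positive equivalence relations $\eta$ in this paper have infinitely
many classes. The closure of a set $D$ under $\eta$ is $[D]$, and $D$ is
\emph{closed} if $D=[D]$. We write $[x]$ and $[x,y]$ for the closures of
$\{x\}$ and $\{x,y\}$. A closed set is \emph{$\eta$-finite} or
\emph{$\eta$-infinite} according to the number of classes in it. The
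minima of the classes are $a_0<a_1<\ldots$, and
$A_n=[\{a_0,\ldots,a_{n-1}\}]$. Note that $a_n \geq n$ and that $A_n$
contains all numbers below $a_n$.

Let $\eta_s$ be the equivalence relation generated by the pairs
enumerated into $\eta$ within $s$ steps. Define $[D]_s$ and $a_{n,s}$ from
$\eta_s$ in the same way; then $a_n=\lim_s a_{n,s}$. Put $H_e=[W_e]$ and
fix a recursive $f$ with $x\in H_e \Leftrightarrow f(e,x)\in K$. Finally,
let $\cA_\eta=\{A_n:n\in\N\}$, let $\cF_\eta$ be the class of $\eta$-finite
sets, and let $\cE_\eta=\{H_e:e\in\N\}$ be the class of all closed r.e.\
sets.

\begin{prop}[{Belanger, Gao, Jain, Li and Stephan
\cite[Proposition 9]{BGJLS}}]\label{pr:super}
A uniformly r.e.\ class of closed sets which includes $\cA_\eta$ is an
$\eta$-family. This applies to $\cA_\eta$, $\cF_\eta$ and $\cE_\eta$.
\end{prop}

\section{Learnability from Informant}

\noindent
A \emph{learner} is a recursive function from $\{0,1\}^*$ to
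$\N\cup\{?\}$. As in \cite{BGJLS}, the output $e$ stands for the closed
set $H_e$, and $?$ stands for no conjecture.

\begin{defn}[see \cite{Go67,JORS99}]
Let $M$ be a learner and $\cL\subseteq\cE_\eta$.
\begin{enumerate}[(1)]
\item $M$ \emph{$\IBC$-learns} $\cL$ if for all $L\in\cL$ and almost all
$t$, $M(L[t])$ is an index of $L$.
\item $M$ \emph{$\IVac$-learns} $\cL$ if it $\IBC$-learns $\cL$ and has only
finitely many different outputs on each $L\in\cL$.
\item $M$ \emph{$\IEx$-learns} $\cL$ if for all $L\in\cL$, the sequence
$M(L[t])$ converges to an index of $L$.
\item $M$ \emph{$\IConf$-learns} $\cL$ if it $\IEx$-learns $\cL$ and
$M(X[t])$ converges for every $X\subseteq\N$.
\item $M$ \emph{$\IFin$-learns} $\cL$ if it $\IEx$-learns $\cL$ and outputs
only one value other than $?$ on each $L\in\cL$.
\end{enumerate}
\end{defn}

\noindent
Informants in arbitrary order give the same notions, as a learner can
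work with the longest initial segment on which it has full information.
The criteria for texts are defined analogously, with the prefixes of an
arbitrary listing of $L$, possibly with pauses, in place of the $L[t]$.

Fix a uniformly recursive list $M_0,M_1,\ldots$ of learners which contains
a delayed copy of every learner. For instance, let $M_n(\sigma)$ be
$\varphi_n(\tau)$ for the longest prefix $\tau$ of $\sigma$ such that
$\varphi_n$ halts within $|\sigma|$ steps on all prefixes of $\tau$, and
let it be $?$ if there is no such $\tau$. Delaying preserves all five
criteria, so it suffices to diagonalise against the $M_n$.

A \emph{test} is an r.e.\ set of binary strings. A set $X$ \emph{fails}
the test if some prefix of $X$ is in it, and \emph{passes} it otherwise.
Tests will be specified by saying which finite observations make $X$
fail. The next statement is a form of Gold's identification by
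enumeration.

\begin{prop}\label{pr:tests}
Let $T_0,T_1,\ldots$ be uniformly r.e.\ tests and let $h$ be recursive.
Suppose that every $L\in\cL$ passes some $T_i$, and that $L=H_{h(i)}$
whenever $L\in\cL$ passes $T_i$. Then $\cL$ is $\IEx$-learnable.
\end{prop}

\pf
On input $\sigma$, output $h(i)$ for the least $i\leq|\sigma|$ such that
no prefix of $\sigma$ enters $T_i$ within $|\sigma|$ steps, and output $?$
if there is none. On $L\in\cL$, this $i$ converges to the number of the
first test which $L$ passes.~\qed

\section{Separations Valid for all Positive Equivalence Relations}

\noindent
This section establishes the part of the hierarchy which does not depend
on $\eta$. The first proposition consists of routine adaptations of
classical facts; for the last of them, compare \cite{AKS18,CS83}.

\begin{prop}\label{pr:easy}
For every $\eta$, $\emptyset\neq\IFin_\eta\subset\IConf_\eta$ and
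$\IEx_\eta=\IVac_\eta$.
\end{prop}

\pf
A finite learner for $\cA_\eta$ waits for the least negative example $x$
and conjectures $[\{y:y<x\}]$. If it conjectures $\N$ while waiting, it
becomes a confident learner for the $\eta$-family $\cA_\eta\cup\{\N\}$.
This family is not finitely learnable, since every prefix of $\N$ is a
prefix of some $A_n$.

Given a vacillatory learner, consider those of its hypotheses so far
which have not yet been seen to contain a negative example, and output a
canonical index of their union. On a target $L$ this finite set of
hypotheses stabilises. Each of its members then denotes a subset of $L$,
and one of them denotes $L$.~\qed

\medskip
\noindent
For texts, $\cA_\eta$ separates explanatory from confident learning, but
with an informant it is finitely learnable. The other obvious candidate,
$\cF_\eta$, need not be $\IEx$-learnable at all (Theorem~\ref{th:gamma}).
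The following proof selects a subfamily of $\cF_\eta$ in which the mind
changes of an opposing learner bound the size of the target.

\begin{thm}\label{th:conf}
For every $\eta$, some $\eta$-family is $\IEx$-learnable but not
$\IConf$-learnable.
\end{thm}

\pf
Let $X\neq\N$ be closed and let $a_n$ be its least non-element. The
\emph{trail} $k_0<k_1<\ldots$ of $X$ begins with $k_0=n+1$. Suppose that
$k_i$ is defined. If $a_{k_i}\in X$ and there is a $t>a_{k_i}$ with
$M_n(X[t])\neq M_n(X[t-1])$, take the least such $t$ and put
$k_{i+1}=\max\{t,k_i+2\}$. Otherwise the trail ends at $k_i$. Let $\cL$
consist of all closed $X\neq\N$ such that $X\subseteq A_{k+2}$ for some
$k$ on the trail of $X$. Then $\cA_\eta\subseteq\cL\subseteq\cF_\eta$.

First, $\cL$ is an $\eta$-family. The set of finite $D$ with $[D]\in\cL$ is
r.e.\ in $K$, so there is a recursive predicate $Q$ with
$[D]\in\cL\Leftrightarrow\exists v\,\forall w\,Q(D,v,w)$. For each pair
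$(D,v)$ enumerate $[D]$. If some $w$ with $\neg Q(D,v,w)$ is found, enlarge
this set to $[\{0,\ldots,\max(D\cup\{0\})\}]$, which is in $\cA_\eta$. This
enumerates exactly $\cL$, and Proposition~\ref{pr:super} applies.

Second, $\cL$ is $\IEx$-learnable. Each $X\in\cL$ is $\eta$-finite, so its
trail has a last term $k$, and $X=[X\cap\{a_0,\ldots,a_{k+1}\}]$. On input
$X[s]$, the learner computes $n$, the trail and this finite generating set
with three modifications: it uses $a_{j,s}$ for $a_j$, it treats numbers
from $s$ on as non-elements, and it considers only $t\leq s$. It outputs
a canonical index of the closure of the resulting finite set. For large
$s$ we have $a_{j,s}=a_j<s$ for all $j\leq k+1$, and $s$ exceeds all
values $t$ used in the trail. From then on the computation gives the true
values.

Third, assume that $M_n$ $\IEx$-learns $\cL$. We construct numbers $k_i$
and closed sets $X_i\subseteq A_{k_i}$ such that every closed $Y$ with
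$Y\cap A_{k_i}=X_i$ has least non-element $a_n$ and a trail beginning with
$k_0,\ldots,k_i$. Start with $k_0=n+1$ and $X_0=A_n$. Given $k_i$ and
$X_i$, the two sets
$$
X_i\cup[a_{k_i}] \quad\mbox{and}\quad X_i\cup[a_{k_i},a_{k_i+1}]
$$
are distinct members of $\cL$ which agree below $a_{k_i}$. So on one of
them, call it $X_{i+1}$, the learner $M_n$ changes its output at a least
length $t>a_{k_i}$. The trail of $X_{i+1}$ continues with
$k_{i+1}=\max\{t,k_i+2\}$. A closed $Y$ with $Y\cap A_{k_{i+1}}=X_{i+1}$
satisfies $Y\cap A_{k_i}=X_i$ and agrees with $X_{i+1}$ below
$a_{k_{i+1}}\geq t$. Hence its trail also continues with $k_{i+1}$.

The closed set $X=\bigcup_i X_i$ satisfies $X\cap A_{k_i}=X_i$ for all $i$
and so has an infinite trail. Thus $M_n$ diverges on $X$ and is not
confident.~\qed

\medskip
\noindent
For later use we record that the classical separation of behaviourally
correct from explanatory learning \cite{Bar74,CS83} can be witnessed by a
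one-one r.e.\ family.

\begin{exmp}\label{ex:id}
Let $\eta$ be equality. Put $\sigma_{n,0}=1^n01$, and let $\sigma_{n,i+1}$
be the first extension of $\sigma_{n,i}$ found on which $M_n$ has a
different output, if there is one. Let $V_n$ be the set of positions at
which some $\sigma_{n,i}$ has a $1$. By Proposition~\ref{pr:super}, the
sets $A_n$ and the sets $V_n\cup D$, where $n\in\N$ and $D$ is a finite
set of numbers above $n$, form an $\eta$-family.

A behaviourally correct learner finds the least non-element $n$. It
conjectures $A_n$ if $n+1$ is a non-element too, and otherwise the union
of $V_n$ with the positive data. No $M_n$ learns the family explanatorily.
If all $\sigma_{n,i}$ exist, then $M_n$ diverges on $V_n$. If $\sigma$ is
the last one, then $M_n$ converges to the same value on $V_n$ and on
$V_n\cup\{|\sigma|\}$.
\end{exmp}

\section{Relations over which Every Family is Learnable}

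\noindent
With the oracle $K$, one can learn all r.e.\ sets from informant by
discarding each hypothesis which disagrees with the data. This section
gives relations for which the data themselves supply that oracle.

\begin{defn}[Bernardi \cite{Be81}]
The relation $\eta$ is \emph{uniformly effectively inseparable} if there is
a partial recursive $\psi$ with the following property: whenever
$[p]\subseteq W_u$, $[q]\subseteq W_v$ and $W_u\cap W_v=\emptyset$, the
value $\psi(p,q,u,v)$ is defined and lies outside $W_u\cup W_v$.
\end{defn}

\noindent
Call a total recursive function $g$ a \emph{switch} for $(p,q)$ if, for
all $c$,
$$
\varphi_c(0)=0\ \Rightarrow\ g(c)\in[p]
\qquad\mbox{and}\qquad
\varphi_c(0)=1\ \Rightarrow\ g(c)\in[q].
$$
The next proposition is the uniform version of a theorem of Smullyan
\cite{Sm61}; the short proof is included for completeness.

\begin{prop}\label{pr:switch}
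If $\eta$ is uniformly effectively inseparable, then from $p,q$ one can
compute an index of a partial recursive function $g_{p,q}$ which is a
switch for $(p,q)$ whenever $[p]\neq[q]$.
\end{prop}

\pf
By the double recursion theorem one can compute from $p,q,c$ indices $u,v$
as follows, where $z=\psi(p,q,u,v)$. The set $W_u$ is $[p]\cup\{z\}$ if $z$
is defined and $\varphi_c(0)=1$, and is $[p]$ otherwise. The set $W_v$ is
$[q]\cup\{z\}$ if $z$ is defined and $\varphi_c(0)=0$, and is $[q]$
otherwise. Put $g_{p,q}(c)=z$ and let $[p]\neq[q]$.

If $z$ were undefined, $W_u=[p]$ and $W_v=[q]$ would be disjoint, contrary
to the choice of $\psi$. So $z$ is defined. If $\varphi_c(0)=0$, then
$z\in W_v$, so $W_u=[p]$ and $W_v=[q]\cup\{z\}$ cannot be disjoint, and
$z\in[p]$. The case $\varphi_c(0)=1$ is symmetric.~\qed

\medskip
\noindent
It is classical that an r.e.\ set separating an effectively inseparable
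pair is creative. However, the usual reduction of $K$ to such a set
depends on its index, and this is what the learner has to find. The main
step is a reduction which needs no index.

\begin{thm}\label{th:uniform}
There are recursive functions $c_0,c_1$ with the following property. If
$g$ is a switch for $(p,q)$ and $L$ is a closed r.e.\ set separating $p$
and $q$, then for all $y$,
$$
y\notin K\ \Leftrightarrow\
\exists k\ \big[\,L(g(c_0(y,k)))=L(g(c_1(y,k)))\,\big].
$$
\end{thm}

\pf
Fix disjoint, recursively inseparable r.e.\ sets $U_0,U_1$. To compute
$\beta(y,k)$, wait for the first of the events $k\in U_0$, $k\in U_1$ and
$y\in K$, breaking ties in a fixed way. The value is $1$ if this event is
$k\in U_1$, and $0$ if it is one of the other two. If no event occurs,
$\beta(y,k)$ is undefined. Choose $c_0,c_1$ with
$\varphi_{c_0(y,k)}(0)=\beta(y,k)$ and
$\varphi_{c_1(y,k)}(0)=1-\beta(y,k)$.

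If $y\in K$, then $\beta(y,k)$ is defined for every $k$. Hence one of
$g(c_0(y,k))$ and $g(c_1(y,k))$ is in $[p]$ and the other is in $[q]$, and
$L$ separates them.

Let $y\notin K$, and assume that $L$ separates the two numbers for every
$k$. Then the r.e.\ sets $\{k:g(c_0(y,k))\in L\}$ and
$\{k:g(c_1(y,k))\in L\}$ are complementary, hence recursive. As
$y\notin K$, we have $g(c_0(y,k))\in[p]$ for $k\in U_0$ and
$g(c_0(y,k))\in[q]$ for $k\in U_1$. So the first of these sets includes
one of $U_0,U_1$ and is disjoint from the other, a contradiction.~\qed

\begin{desc}\label{de:test}
For numbers $p,q,e$ and a partial recursive $g$, given by an index, let a
set $X$ fail the test $T(p,q,g,e)$ if one of the following holds:
\begin{enumerate}[(1)]
\item $X(p)=X(q)$;
\item some $x\in H_e$ is not in $X$;
\item for some $x\in X$ and some $k$, the numbers $g(c_0(f(e,x),k))$ and
$g(c_1(f(e,x),k))$ are defined and $X$ does not separate them.
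\end{enumerate}
These tests are uniformly r.e. Suppose that $g$ is a switch for $(p,q)$.
For a closed r.e.\ set $X$ separating $p$ and $q$, Theorem~\ref{th:uniform}
shows that (3) holds iff $X\not\subseteq H_e$. Hence a closed r.e.\ set
passes $T(p,q,g,e)$ iff it separates $p$ and $q$ and equals $H_e$.
\end{desc}

\begin{thm}\label{th:uei}
If $\eta$ is uniformly effectively inseparable, then $\cE_\eta$ is
$\IEx$-learnable. In particular, $\IEx_\eta=\IBC_\eta=\All_\eta$.
\end{thm}

\pf
Use all tests $T(p,q,g_{p,q},e)$, each with the hypothesis $e$. Add one
test passed only by $\emptyset$ and one passed only by $\N$, with indices
of these sets as hypotheses. If $L\in\cE_\eta$ passes $T(p,q,g_{p,q},e)$,
then $L$ separates $p$ and $q$. So $[p]\neq[q]$, the function $g_{p,q}$ is
a switch, and $L=H_e$. Conversely, if $L=H_e$, $p\in L$ and $q\notin L$,
then $L$ passes this test. Now apply Proposition~\ref{pr:tests}.~\qed

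\medskip
\noindent
Provable equivalence of sentences in Peano Arithmetic is uniformly
effectively inseparable \cite{Be81,Mon82}; see also
\cite[Section 4]{NS18}. Nies and Sorbi \cite[Theorem 3.2]{NS18}
constructed an infinite finitely presented group in which equality of
words is uniformly effectively inseparable. This yields two natural
instances.

\begin{cor}
\begin{enumerate}[(1)]
\item The class of all r.e.\ sets of arithmetical sentences which are closed
under provable equivalence in Peano Arithmetic is $\IEx$-learnable. It
contains every r.e.\ theory which extends Peano Arithmetic in the same
language.
\item There is an infinite finitely presented group for which the class of
all r.e.\ sets of words closed under equality in the group is
$\IEx$-learnable.
\end{enumerate}
\end{cor}

\noindent
The same collapse is compatible with the two collapses for texts found in
\cite[Theorem 20]{BGJLS}. The next construction follows Post's simple set
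\cite{Po44}, and the reduction of $K$ uses the recursion theorem as in
Martin's proof that effectively simple sets are complete \cite{Ma66}. The
arguments for part (3) adapt those given for $\vartheta$ in \cite{BGJLS}.

\begin{thm}\label{th:xi}
There is a positive equivalence relation $\xi$ such that
\begin{enumerate}[(1)]
\item $\N$ is the only $\xi$-infinite r.e.\ set;
\item $\cE_\xi$ is $\IEx$-learnable;
\item from text, no $\xi$-family is confidently learnable, and all
vacillatorily learnable $\xi$-families are explanatorily learnable.
\end{enumerate}
\end{thm}

\pf
Start with equality. At stage $s$, take the least
$r=\langle e,k\rangle\leq s$ which has not yet acted and for which
$W_{e,s}$ contains an $x\notin[\{0,\ldots,2r\}]_s$. If there is one, $r$
acts by joining the class of the least such $x$ with the class of $k$.

As $k\leq 2r$, this action destroys exactly one class minimum, and that
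minimum exceeds $2r$. So at most $m$ of the numbers $0,\ldots,2m$ ever
cease to be minima, and $\{0,\ldots,2m\}$ meets at least $m+1$ classes of
$\xi$. Moreover,
\begin{equation}\label{eq:xi}
k\notin H_e\ \Rightarrow\ H_e\subseteq[\{0,\ldots,2\langle e,k\rangle\}],
\end{equation}
since otherwise $\langle e,k\rangle$ would eventually act and put $k$ into
$H_e$. This proves part (1).

For part (2), let $D$ be a nonempty finite set, $p=\min D$ and $y\in\N$. By
the recursion theorem one can compute from $D,y$ an index $d$ such that,
with $u(D,y)=2(2\langle d,p\rangle+1+|D|)$,
$$
W_d=\begin{cases}
\{0,\ldots,u(D,y)\}-[D]_t & \mbox{if $y$ enters $K$ at stage $t$;}\\
\emptyset & \mbox{if $y\notin K$.}
\end{cases}
$$
By the count of classes, some number up to $u(D,y)$ lies outside
$[D\cup\{0,\ldots,2\langle d,p\rangle\}]$. If $y\in K$, this number is in
$W_d$, and implication (\ref{eq:xi}) gives $p\in H_d$.

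Say that $X$ \emph{certifies} $y$ if there are a nonempty finite
$D\subseteq X$ and a stage $s$ with $y\notin K_s$ and
$X\cap\{0,\ldots,u(D,y)\}\subseteq[D]_s$. A closed set $X$ certifies no
$y\in K$. Indeed, such a $y$ would enter $K$ at some $t>s$, so $W_d$ and
hence $H_d$ would be disjoint from $X$, although $p\in H_d\cap X$. On the
other hand, a nonempty $\xi$-finite set $X$ certifies every $y\notin K$:
choose $D$ with $[D]=X$ and take $s$ large.

For each pair $(q,e)$ let $X$ fail a test if $q\in X$, or some $x\in H_e$
is not in $X$, or $X$ certifies $f(e,x)$ for some $x\in X$. The set $\N$
fails all these tests. A $\xi$-finite set passes the test for $(q,e)$ iff
it omits $q$ and equals $H_e$. After adding a test passed only by $\N$,
part (2) follows from part (1) and Proposition~\ref{pr:tests}.

For part (3), let $B_0,B_1,\ldots$ be a $\xi$-family. Every finite set lies
in infinitely many $B_i$, by induction on its size. For if infinitely many
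$B_i$ include $D$ but only finitely many include $D\cup\{x\}$, then the
union of those which include $D$ and omit $x$ is a $\xi$-infinite r.e.\ set
different from $\N$.

A confident text learner has a finite input sequence after which it never
changes its mind. Infinitely many $B_i$ include the content of this
sequence, so the learner does not learn the family. Now let $M$ learn the
family vacillatorily from text. Then $\N$ is not a member. Otherwise, by
the locking sequence argument \cite{JORS99}, $M$ would conjecture $\N$ on
all extensions of some finite sequence, whose content also lies in other
members. Given a text for a member $L$, one can therefore find in the
limit the least $k\notin L$, the maximum $b$ of $2\langle e,k\rangle$ over
the finitely many hypotheses $e$ of $M$, and the set
$L\cap\{0,\ldots,b\}$. By implication (\ref{eq:xi}), the closure of this
finite set is $L$. Conjecturing a canonical index of it gives an
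explanatory learner.~\qed

\section{A Relation over which Negative Data Barely Help}

\noindent
For every $\eta$, the family $\cA_\eta\cup\{\N\}$ is learnable from
informant (Proposition~\ref{pr:easy}) but not from text
\cite[Theorem 8]{BGJLS}. This section shows that the language $\N$ can be
the only source of a difference between the two modes of explanatory
learning. The relation is obtained by a finite injury construction with
requirements of the kind familiar from lowness and genericity; compare the
low dark minimal relations of Andrews and San Mauro \cite{ASM22}.

Let $S_0,S_1,\ldots$ be a standard enumeration of the r.e.\ sets of binary
strings which are closed under extension. Let $(e_i,D_i)$, $i\in\N$,
recursively list all pairs of a number and a nonempty finite set.

\begin{prop}\label{pr:gamma}
There are a positive equivalence relation $\gamma$, a $K$-recursive set $G$
and a $K$-recursive function $r$ such that for all $i$:
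\begin{enumerate}[(1)]
\item if $i\in G$, then $[D_i]$ has a prefix in $S_{e_i}$;
\item if $i\notin G$, then no closed set which agrees with $[D_i]$ below
$r(i)$ has a prefix in $S_{e_i}$.
\end{enumerate}
\end{prop}

\pf
We maintain restraints $r_s(0)<r_s(1)<\ldots$ such that $r_s(i)$ exceeds
$\max D_i$ and $a_{i,s}$. Initially $\gamma_0$ is equality and no number is
marked. At stage $s$, an unmarked $i\leq s$ \emph{requires attention} if
some string $\rho$ has been enumerated into $S_{e_i}$ such that
\begin{itemize}
\item $|\rho|\geq r_s(i)$ and $\rho$ agrees with $[D_i]_s$ below $r_s(i)$;
\item $\rho(x)=\rho(y)$ for all $\gamma_s$-equivalent $x,y<|\rho|$.
\end{itemize}
The least such $i$, if any, acts with the first such $\rho$. Every class
which contains an $x$ with $\rho(x)=1$, but no number below $r_s(i)$, is
joined to the class of $\min D_i$. Then $\rho$ is a prefix of
$[D_i]_{s+1}$. Mark $i$ and unmark all $j>i$. Keep the restraints for
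$j\leq i$, and choose those for $j>i$ to be increasing and above $|\rho|$,
$\max D_j$ and $a_{j,s+1}$.

An action of $i$ never joins two classes which both have members below
$r_s(i)$. In particular it preserves $a_{j,s}$ for $j\leq i$. After all
$j<i$ have stopped acting, $i$ acts at most once. So each $i$ acts finitely
often, $r(i)=\lim_s r_s(i)$ exists, and the marking of $i$ settles. Each
$a_{i,s}$ settles too, so $\gamma$ has infinitely many classes. Let $G$ be
the set of numbers which are eventually marked for good. By the limit
lemma, $G$ and $r$ are $K$-recursive.

Let $i\in G$ and let $\rho$ be the string used in its last action.
Afterwards only numbers $j>i$ act, and their restraints exceed $|\rho|$.
So the relation does not change below $|\rho|$ any more, and $\rho$ is a
prefix of $[D_i]$.

Let $i\notin G$, and assume that a closed set agrees with $[D_i]$ below
$r(i)$ and has a prefix $\rho\in S_{e_i}$. We may take $|\rho|\geq r(i)$.
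Then $i$ requires attention at all large stages and would act again, a
contradiction.~\qed

\begin{thm}\label{th:gamma}
The relation $\gamma$ has the following properties.
\begin{enumerate}[(1)]
\item $\N$ is the only $\gamma$-infinite r.e.\ set.
\item A class $\cL\subseteq\cE_\gamma$ is $\IEx$-learnable iff
$\cL-\{\N\}$ is explanatorily learnable from text.
\item $\cE_\gamma$ is $\IBC$-learnable and $\cF_\gamma$ is not
$\IEx$-learnable. Hence $\IEx_\gamma\subset\IBC_\gamma=\All_\gamma$.
\end{enumerate}
\end{thm}

\pf
(1) Assume that $W$ is r.e.\ and $\gamma$-infinite and that $k\notin W$.
Choose $i$ such that $D_i=\{k\}$ and $S_{e_i}$ consists of the strings with
a $1$ at some position in $W$. As $[k]$ has no such prefix, $i\notin G$.
Take $x\in W$ with $\min[x]\geq r(i)$. Then $[k,x]$ contradicts
Proposition~\ref{pr:gamma}(2).

(2) A text learner for $\cL-\{\N\}$ yields an informant learner for $\cL$:
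conjecture $\N$ until a negative example appears, and then run the text
learner on the positive data.

Conversely, let $M$ $\IEx$-learn $\cL$. For a string $\sigma$ containing a
$1$, compute $i=i(\sigma)$ such that $D_i=\{x:\sigma(x)=1\}$ and $S_{e_i}$
is the set of those extensions $\tau$ of $\sigma$ for which
$M(\tau[t])\neq M(\sigma)$ for some $t$ with $|\sigma|\leq t\leq|\tau|$.
Say that $\sigma$ \emph{fits} a closed set $L$ if
\begin{quote}
$i\notin G$, the string $\sigma$ is a prefix of $L$, and $L$ agrees with
$[D_i]$ below $r(i)$.
\end{quote}
If $\sigma$ fits $L$, then $L$ has no prefix in $S_{e_i}$, so $M$ converges
on $L$ to $M(\sigma)$.

Let $L\in\cL-\{\emptyset,\N\}$. By (1), $L$ is $\gamma$-finite. For a long
enough prefix $\sigma$ of $L$ we have $[D_{i(\sigma)}]=L$, and $M$ does not
change its output on $L$ after $\sigma$. So $i(\sigma)\notin G$ by
Proposition~\ref{pr:gamma}(1), and $\sigma$ fits $L$.

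Whether a given $\sigma$ fits $L$ can be decided in the limit from a text
for $L$: the condition involves only $K$-recursive information and
finitely many values $L(x)$. The text learner conjectures $\emptyset$
until a number appears. Afterwards, at step $s$, it outputs $M(\sigma)$ for
the first $\sigma$, among the first $s$ strings, which currently appears
to fit, and $?$ if there is none. It converges to $M(\sigma)$ for the first
$\sigma$ which really fits $L$, and this is an index of $L$.

(3) Conjecture $\N$ until a negative example appears, and afterwards the
closure of the positive examples seen. By (1), this $\IBC$-learns
$\cE_\gamma$. If $M$ $\IEx$-learned $\cF_\gamma$, then some $\sigma$ would
fit $[0]$, as in (2). The same $\sigma$ would fit $[0,x]$ whenever
$\min[x]>\max\{|\sigma|,r(i(\sigma))\}$. So $M$ would converge to the same
index on two different members of $\cF_\gamma$.~\qed

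\begin{rem}
Any two classes of $\gamma$ are recursively inseparable. Indeed, if a
recursive set $Y$ included one class and avoided another, then $[Y]$ and
$[\N-Y]$ would both be $\gamma$-finite, although they cover $\N$. So
recursive inseparability of the classes does not suffice in
Theorem~\ref{th:uei}. Also, for both $\xi$ and $\gamma$ the closed r.e.\
sets are just $\N$ and the finite unions of classes. Hence this structure
does not determine what is learnable from informant.
\end{rem}

\section{A Collapse without Full Learnability}

\noindent
One case is left: behaviourally correct and explanatory learning coincide,
and yet some family is unlearnable. The plan is to give most closed r.e.\
sets access to a switch. The exceptions will form an infinite class of
recursive sets, of which every learner learns only finitely many.

The first two propositions produce these exceptional sets. They concern
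ordinary equality, so that the hypothesis $e$ denotes $W_e$; put
$W_?=\emptyset$. The first one refines the diagonalisation against
behaviourally correct learners in \cite{Bar74,CS83}. A \emph{colouring} is
a recursive function from $\N$ to a finite set of colours which takes each
colour infinitely often.

\begin{prop}\label{pr:diag}
Given $m$, $b$, the set of colours of a colouring $\pi$ and a program
computing $\pi$ with oracle $K$, one can effectively find a program
computing with oracle $K$ a set $Z$ such that
\begin{enumerate}[(1)]
\item $Z$ is recursive and has no element below $b$;
\item every colour occurs infinitely often in $Z$ and in $\N-Z$;
\item if $I_0\neq I_1$ are sets of colours, then none of $M_0,\ldots,M_m$
$\IBC$-learns the set $\{x:\pi(x)\in I_{Z(x)}\}$.
\end{enumerate}
\end{prop}

\pf
A \emph{task} is one of the finitely many triples $(j,I_0,I_1)$ with
$j\leq m$ and $I_0\neq I_1$. For a task and a string $\rho$, let $\rho^*$
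be the string of the same length with
$\rho^*(x)=1\Leftrightarrow\pi(x)\in I_{\rho(x)}$. An extension $\rho$ of
$\tau$ \emph{serves the task above $\tau$} if there are $t,x$ with
$$
|\tau|\leq t\leq x<|\rho|,\qquad x\in W_{M_j(\rho^*[t])},\qquad
\rho^*(x)=0.
$$
We build $Z$ with oracle $K$ by extending a string $\tau$, initially
$0^b$. Round $s$ has three steps.
\begin{enumerate}[(i)]
\item Extend $\tau$ in the first possible way which gives every colour a
new position with value $0$ and a new position with value $1$.
\item Find the least $d$ such that $\varphi_d(x)$ is defined and equals
$\pi(x)$ for all $x\leq s$.
\item For each task in turn, consider a fixed dovetailed search for a
string serving it above the current $\tau$, with $\varphi_d$ used in place
of $\pi$. Ask $K$ whether the search halts. If so, replace $\tau$ by the
extension found.
\end{enumerate}
Step (i) ensures (2). As $\pi$ is recursive, from some round on $d$ is the
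least program for $\pi$. If the search for a task fails after that round,
it fails in all later rounds, because a string which serves the task above
an extension of $\tau$ also serves it above $\tau$. So eventually the same
tasks succeed in every round. From then on the construction can be run
without an oracle, and therefore $Z$ is recursive.

For (3), fix a task and let $X=\{x:\pi(x)\in I_{Z(x)}\}$. If the task
succeeds in all late rounds, then for infinitely many $t$ the set
$W_{M_j(X[t])}$ contains a number outside $X$. Otherwise no string serves
the task above some prefix $\tau$ of $Z$. Let $t\geq|\tau|$, and let
$x\geq t$ have a colour lying in exactly one of $I_0,I_1$. Then $Z[t]$ has
an extension $\rho$ with $\rho^*(x)=0$, and so $x\notin W_{M_j(X[t])}$. By
(2), infinitely many such $x$ belong to $X$. In both cases infinitely many
hypotheses of $M_j$ on $X$ are wrong.~\qed

\medskip
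\noindent
For a set $P$ of pairs, call $X\subseteq\N$ \emph{$P$-invariant} if $X$
separates no pair in $P$.

\begin{prop}\label{pr:pairs}
There is a set $P$ of pairs, r.e.\ in $K$, such that there are infinitely
many $P$-invariant r.e.\ sets, all of them are recursive, and every learner
$\IBC$-learns only finitely many of them.
\end{prop}

\pf
A sequence of bounds $b_0,b_1,\ldots$ determines recursive sets
$Z_0,Z_1,\ldots$ as follows. Let $\pi_m(x)=(Z_0(x),\ldots,Z_{m-1}(x))$, and
obtain $Z_m$ from $m$, $b_m$ and $\pi_m$ by Proposition~\ref{pr:diag}. By
induction, $\pi_m$ is a colouring with $2^m$ colours, and $Z_m$ is
$K$-recursive uniformly in $b_0,\ldots,b_m$.

The set $P$ is enumerated with oracle $K$. Initially all $b_m$ are $0$. At
stage $s$, take the least $e\leq s$ which has not yet acted and for which
there are $x,y\leq s$ with $x\in W_e$, $y\notin W_e$ and
$\pi_e(x)=\pi_e(y)$, where $\pi_e$ is given by the current bounds. If there
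is such an $e$, it acts: one such pair $(x,y)$ enters $P$, and $b_m$ is set
to $s+1$ for all $m\geq e$.

Each $e$ acts at most once, so each $b_m$ settles. From now on $Z_m$ and
$\pi_m$ refer to the final bounds. Let $\cB_m$ be the finite Boolean
algebra of sets generated by $Z_0,\ldots,Z_{m-1}$. By
Proposition~\ref{pr:diag}(2), $\cB_0\subset\cB_1\subset\ldots$ is strictly
increasing.

Each $Z_m$ is $P$-invariant. A pair which enters $P$ no later than the
last action of an $e\leq m$ lies below $b_m$, hence outside $Z_m$. Every
other pair is contributed by some $e>m$ at a time when $b_0,\ldots,b_m$
are final, so $Z_m$ does not separate it. Conversely, if $W_e$ is
$P$-invariant, then $e$ never acts. So $W_e$ is a union of colour classes
of $\pi_e$, that is, $W_e\in\cB_e$.

Hence the $P$-invariant r.e.\ sets are exactly the members of
$\bigcup_m\cB_m$. A set in $\cB_{m+1}-\cB_m$ has the form
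$\{x:\pi_m(x)\in I_{Z_m(x)}\}$ with $I_0\neq I_1$. By
Proposition~\ref{pr:diag}(3), every $P$-invariant r.e.\ set learnt by $M_j$
lies in the finite class $\cB_j$.~\qed

\begin{thm}\label{th:kappa}
There is a positive equivalence relation $\kappa$ such that every
$\IBC$-learnable subclass of $\cE_\kappa$ is $\IEx$-learnable, while
$\cE_\kappa$ is not $\IBC$-learnable. Hence
$\IEx_\kappa=\IBC_\kappa\subset\All_\kappa$.
\end{thm}

\pf
Take $P$ from Proposition~\ref{pr:pairs} and a recursive predicate $Q$ with
$(x,y)\in P\Leftrightarrow\exists v\,\forall w\,Q(x,y,v,w)$.

\medskip
\noindent
{\bf Construction} of $\kappa$: We generate formal objects called
\emph{points} and \emph{links}. Each link has two points as its first and
second \emph{end}.
\begin{itemize}
\item For each $x\in\N$ there is a point $\hat x$. Each triple $(x,y,v)$ is
a link with ends $\hat x$ and $\hat y$. These objects have depth $0$.
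\item For each link $\ell$ and each $c\in\N$ there is a new point
$z=z(\ell,c)$, whose first and second \emph{parent} are the first and
second end of $\ell$. There is also a new link $\ell_z$, whose ends are $z$
and the first parent of $z$. The depth of $z$ and of $\ell_z$ exceeds that
of $\ell$ by $1$.
\end{itemize}
The parents of a point have smaller depth than the point. Identify the set
of points with $\N$ by an effective bijection.

The link $(x,y,v)$ is \emph{broken} at stage $s$ if $Q(x,y,v,w)$ is false
for some $w\leq s$. The point $z=z(\ell,c)$ becomes \emph{attached} at the
first stage $s$ at which $\ell$ is broken or $\varphi_{c,s}(0)\in\{0,1\}$.
It is attached to its second parent if $\varphi_{c,s}(0)=1$, and to its
first parent otherwise. From that stage on, $\ell_z$ is broken. By
recursion on depth, the state of each object at each stage is computable.

Let $\kappa$ be the positive equivalence relation generated by the
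attachments. Following attachments leads from each point to a unique point
which is never attached, and two points are equivalent iff they lead to
the same one. So the points $\hat x$ are pairwise inequivalent. Call a
link \emph{intact} if it is never broken. If $\ell$ is intact, then
$g_\ell(c)=z(\ell,c)$ is a switch for its ends.

For $X\subseteq\N$, define a set $X^+$ of points by recursion on depth. A
point $\hat x$ is in $X^+$ iff $x\in X$. Any other point is in $X^+$ iff
both its parents are in $X^+$ or it is attached to a parent in $X^+$. An
attached point is thus in $X^+$ iff the parent to which it is attached is.
So $X^+$ is closed.

\begin{clm}\label{cl:lift}
If $X$ is $P$-invariant, then $X^+$ does not separate the ends of any
intact link. Moreover, one oracle machine computes $X^+$ from $X$ for all
$P$-invariant $X$.
\end{clm}

\noindent
{\it Proof:} Use induction on depth. If $(x,y,v)$ is intact, then
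$(x,y)\in P$, so its ends are not separated. If $\ell_z$ is intact, where
$z=z(\ell,c)$, then $z$ is never attached, so $\ell$ is intact. By
induction $X^+$ has the same value on both parents of $z$, and hence also
on $z$.

To compute $X^+(z)$ for $z=z(\ell,c)$, first compute the values on the
parents. If they agree, this is the answer. If they differ, $\ell$ is not
intact. Then wait until $z$ is attached and copy the value of that parent.

\begin{clm}\label{cl:weak}
If a closed set $L$ does not separate the ends of any intact link, then
$X=\{x:\hat x\in L\}$ is $P$-invariant and $L=X^+$.
\end{clm}

\noindent
{\it Proof:} For each $(x,y)\in P$ some link $(x,y,v)$ is intact, so $X$
is $P$-invariant. We compare $L$ and $X^+$ by induction on depth. They
agree at depth $0$. On an attached point, each of them has the same value
as on the parent to which the point is attached. If a point $z$ of
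positive depth is never attached, then $\ell_z$ is intact, so each of them
has the same value on $z$ as on its first parent.

\medskip
\noindent
Call the sets $X^+$, for $X$ r.e.\ and $P$-invariant, \emph{exceptional}.
By Proposition~\ref{pr:pairs} and Claim~\ref{cl:lift}, there are infinitely
many exceptional sets and all of them are recursive. By
Claim~\ref{cl:weak}, every other member of $\cE_\kappa$ separates the ends
of an intact link.

Every learner $M$ $\IBC$-learns only finitely many exceptional sets. To
see this, define a learner $M'$ over equality. On input $\sigma$, it runs
the machine of Claim~\ref{cl:lift} with oracle $\sigma$ for $|\sigma|$
steps on all inputs below $|\sigma|$, and lets $\tau$ be the longest
initial segment of values obtained. It outputs an r.e.\ index of
$\{x:\hat x\in H_{M(\tau)}\}$, or $?$ if $M(\tau)=\,?$. If $M$ learns an
exceptional set $X^+$, then $M'$ learns $X$. By
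Proposition~\ref{pr:pairs}, this happens for only finitely many $X$. In
particular, $\cE_\kappa$ is not $\IBC$-learnable.

Finally, let $\cL\subseteq\cE_\kappa$ be $\IBC$-learnable. It has finitely
many exceptional members. Each of them is recursive, so we can take a test
passed by this set alone, with an index of the set as hypothesis. For
every link $\ell$, with ends $p,q$, and every $e$, take the test
$T(p,q,g_\ell,e)$ with hypothesis $e$, modified so that all sets fail it if
$\ell$ is ever broken. By Description~\ref{de:test}, a closed r.e.\ set
passes this test iff $\ell$ is intact and the set separates $p,q$ and
equals $H_e$. So every member of $\cL$ passes some test, and it passes only
tests with correct hypotheses. By Proposition~\ref{pr:tests}, $\cL$ is
$\IEx$-learnable.~\qed

\medskip
\noindent
The classification announced in the introduction follows.

\begin{thm}\label{th:four}
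For every positive equivalence relation $\eta$ with infinitely many
classes,
$$
\emptyset \neq \IFin_\eta \subset \IConf_\eta \subset \IEx_\eta
= \IVac_\eta \subseteq \IBC_\eta \subseteq \All_\eta.
$$
Each of the four remaining possibilities is realised:
\begin{enumerate}[(1)]
\item $\IEx_\eta\subset\IBC_\eta\subset\All_\eta$ if $\eta$ is equality;
\item $\IEx_\eta\subset\IBC_\eta=\All_\eta$ if $\eta=\gamma$;
\item $\IEx_\eta=\IBC_\eta\subset\All_\eta$ if $\eta=\kappa$;
\item $\IEx_\eta=\IBC_\eta=\All_\eta$ if $\eta=\xi$ or $\eta$ is uniformly
effectively inseparable.
\end{enumerate}
\end{thm}

\pf
The chain combines Proposition~\ref{pr:easy} and Theorem~\ref{th:conf}. In
(1), the first inclusion is proper by Example~\ref{ex:id}. The second is
proper because the class of all r.e.\ sets is not $\IBC$-learnable, a
classical fact which also follows from Proposition~\ref{pr:pairs}. Parts
(2) and (3) are Theorems~\ref{th:gamma} and~\ref{th:kappa}, and part (4)
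follows from Theorems~\ref{th:uei} and~\ref{th:xi}.~\qed

\section{Conclusion}

\noindent
Of the three separations which Belanger, Gao, Jain, Li and Stephan proved
for all positive equivalence relations, only the one between confident and
explanatory learning holds for all of them when texts are replaced by
informants. The other two fail already for provable equivalence in Peano
Arithmetic. There, the undecidability of the relation helps the learner,
because every closed r.e.\ set other than $\emptyset$ and $\N$ computes the
halting problem by one and the same procedure. By Theorem~\ref{th:conf},
such a collapse can never reach down to confident learning. The value of
negative data varies widely with the relation: over $\xi$ they make every
family explanatorily learnable, while over $\gamma$ they only allow an
explanatory learner to add $\N$ to its class.

Two questions are left open. The first is whether Theorem~\ref{th:uei}
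still holds when the classes are pairwise effectively inseparable, but not
uniformly so. The second is whether there is a relation $\eta$ with
$\IEx_\eta\subset\IBC_\eta$ over which every $\eta$-family that is
behaviourally correctly learnable from text belongs to $\IEx_\eta$.

\end{document}
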